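# SignSGD with Unknown Batch Sizes: Streak Voting and the Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—In signSGD, workers send only the signs of their mini-batch gradients, and a worker with a small batch can be wrong in almost every round. Federated voting was proposed so that the server could learn from the votes whom to trust. We determine how much any server can gain in this way when the gradient noise has finite variance. A server has effective batch size $\beta(\mathbf B)$ at the batch profile $\mathbf B=(B_1,\dots,B_M)$ if it drives the gradient norm down to $\|\boldsymbol\sigma\|_1/\sqrt{\beta(\mathbf B)}$. We prove that, up to absolute constants, $\beta$ is achievable if and only if $\beta(\mathbf B)\beta(\mathbf B')\le\max_m B_mB'_m$ for every two profiles that the server considers possible. The theorem covers arbitrary side information and Byzantine workers. It implies that the geometric mean of the batch sizes is achievable and that no higher power mean is. The geometric mean is attained by *streak voting*, which weights each worker by the logarithm of the length of its current run of equal votes. With a strong minority of batch size $B$ and a weak majority of batch size $b$, the best effective batch size is of order $\sqrt{bB}$, whereas that of federated voting stays bounded as $B$ grows.

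## I. Introduction

Distributed training divides the computation of gradients among many devices, and communication with the parameter server often dominates its cost. SignSGD with majority voting (signSGD-MV) [2], [3] reduces this cost to one bit per coordinate in each direction. Each worker sends the sign of a mini-batch gradient, and the server returns the majority.

These bits are not equally reliable when the devices differ in computing power. Park, Poor and Lee [1] modeled the workers as parallel binary symmetric channels and proposed *federated voting* (signSGD-FV), in which the server learns each worker's weight from its agreement with past decisions. They bounded the decoding error in terms of the geometric mean of the batch sizes, and suggested that strong workers can make up for weak ones. That bound assumes that the cross-over probabilities are known and smaller than $1/4$. Their guarantee for learned weights assumes that the weights are already accurate up to constant factors.

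This leaves open the case that motivates the method. Under skewed noise, small batches give the wrong sign more often than the right one [4]. The server must then discover, from the votes alone, that the majority is wrong.

In this paper, we characterize when this is possible. Up to absolute constants, a server can perform as if it had a batch of size $\beta(\mathbf B)$ exactly when

$$\beta(\mathbf B)\,\beta(\mathbf B')\le \Pi(\mathbf B,\mathbf B'):=\max_{m} B_mB'_m \tag{1}$$

for all profiles $\mathbf B,\mathbf B'$ that it considers possible. The geometric mean satisfies (1). The arithmetic mean, which governs full-precision SGD, violates it by an unbounded factor. The optimal rules judge a worker by its agreement with its own past votes.

### A. Related Works

**Sign-based optimization:** With finite variance and a common batch size $B$, signSGD reaches a gradient norm of order $\|\boldsymbol\sigma\|_1/\sqrt B$ [2]. This floor disappears under symmetric unimodal noise [3], or when every vote is right with probability above $1/2$ [5]. It also disappears if the workers use error feedback, random signs or momentum [4], [6], [7]. Recent work gives lower bounds for signSGD itself [8] and analyzes Byzantine-robust binary aggregation with a common batch size [9]. As in [1], we leave the workers unchanged and ask what the server can do. We know of no earlier converse that covers all servers when the batch sizes are unknown.

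**Learning weights without labels:** The closest works are [1] and its Byzantine counterpart [10]. They are related to the Dawid–Skene model [11], iterative weighted voting [12], streaming estimation from agreement rates [13], and the analysis of weighted majorities [14]. In that literature the reliabilities are fixed or drift slowly, and the crowd is typically assumed to be right on average. Here the reliabilities can change with every iterate, and all workers but one may be wrong most of the time.

**Runs and symmetrization:** Persistence of gradient signs is used to adapt step sizes in [15], [16]. Harmonic numbers of run lengths are classical unbiased estimators of log-probabilities [17]. Our converse is a two-point argument in the spirit of symmetrizability for arbitrarily varying channels [18]. Condition (1) resembles the requirement that no two adversary sets cover all players [19].

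### B. Contributions

- We characterize the achievable effective batch sizes for every family of profiles, within absolute constants (Theorem 4). The converse allows unlimited rounds, memory and adaptive queries. When all workers share one data distribution, it holds up to a factor logarithmic in the ratio of the batch sizes. That case requires one noise law whose cross-over probabilities are matched exactly at many batch sizes.

- We introduce signSGD with streak voting (signSGD-SV). It has the communication cost of signSGD-FV, and its decoder has no parameters. It reaches the floor given by the geometric mean at rate $T^{-1/2}$, with no assumption on the learned weights or on individual cross-over probabilities (Corollary 1).

- We show that signSGD-FV can lock onto a wrong majority, so that its floor does not improve however strong the minority becomes (Theorem 5).

## II. Preliminaries

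### A. SignSGD with Voting

There are $M\ge2$ workers and a differentiable objective $f:\mathbb R^N\to\mathbb R$. In round $t$, write $\bar{\mathbf g}^t=\nabla f(\mathbf x^t)$. Worker $m$ computes a mini-batch gradient $\mathbf g_m^t$ and sends the votes $Y_{m,n}^t=\mathsf{sign}(g_{m,n}^t)$, where $\mathsf{sign}(0)=+1$. The server broadcasts decisions $\hat U_n^t\in\{-1,+1\}$, and the model is updated by

$$x_n^{t+1}=x_n^t-\delta\,\hat U_n^t. \tag{2}$$

SignSGD-MV decides by majority. SignSGD-FV does so for the first $T_{\sf in}\ge1$ rounds. Afterwards it gives worker $m$ the weight $\ln\frac{1-\hat p_{m,n}}{\hat p_{m,n}}$, where $\hat p_{m,n}$ is the fraction of past rounds in which its vote differed from the decision.

### B. Batch Profiles

A *profile* is a vector $\mathbf B\in\{0,1,2,\dots\}^M$. If $B_m\ge1$, worker $m$ is honest and uses a fixed batch size of at least $B_m$. If $B_m=0$, it is Byzantine, and its votes may depend on everything up to and including the current round.

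The server knows only that the profile lies in a family $\mathcal F$. The setting of [1] is $\mathcal F=\mathbb N^M$, where $\mathbb N=\{1,2,\dots\}$. Known batch sizes correspond to a family with one element. We write $B_{(1)}\le\dots\le B_{(M)}$ for the sorted entries, $B_{\min}$ and $B_{\max}$ for the extremes, and $B_{\sf GM}=(\prod_m B_m)^{1/M}$.

## III. SignSGD-SV

Let $\gamma$ be the signal-to-noise ratio of a single sample. Lemma 1 below shows that worker $m$ votes for the true sign with odds at least $\gamma B_m$. These odds may be far below one. Their product, however, is at least $(\gamma B_{\sf GM})^M$. Hence the sum of the workers' log-odds has the true sign whenever $\gamma B_{\sf GM}>1$.

The server can estimate the log-odds of a worker from that worker's votes alone. Suppose the votes are independent and equal $+1$ with probability $q=1-p$. If $Y$ is the latest vote and $\tau$ is the length of the current run, then

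$$\mathbb E\Big[Y\sum_{j=1}^{\tau}\frac1j\Big]=\sum_{j\ge1}\frac{q^j-p^j}{j}=\ln\frac qp .$$

This suggests a weight that is logarithmic in $\tau$.

### A. Algorithm

> **Algorithm 1: signSGD-SV.** In round $t$, for each coordinate $n$:
> 1. Each worker sends $Y_{m,n}^t$.
> 2. The server sets $\tau_{m,n}^t=\tau_{m,n}^{t-1}+1$ if $t>1$ and $Y_{m,n}^t=Y_{m,n}^{t-1}$. Otherwise it sets $\tau_{m,n}^t=1$.
> 3. The server broadcasts $\hat U_n^t=\mathsf{sign}\big(\sum_m \ln(1+\tau_{m,n}^t)\,Y_{m,n}^t\big)$.
> 4. Each worker applies (2).

### B. Odds Voting for a Given Family

A second decoder attains every $\beta:\mathcal F\to(0,\infty)$ that satisfies (1). Fix a coordinate and a window length $R$. Let $S_m^+$ and $S_m^-$ count the positive and negative votes of worker $m$ in the last $\min\{R,t\}$ rounds, and put

$$O_m=\frac{S_m^++1}{S_m^-+1}.$$

The window *supports* $u\in\{-1,+1\}$ if some $\mathbf B\in\mathcal F$ satisfies

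$$(O_m)^u>B_m/\beta(\mathbf B)\quad\text{for all } m. \tag{3}$$

*Odds voting* outputs $+1$ if the window supports $+1$, and $-1$ otherwise.

A window cannot support both signs. If it did, multiplying the two versions of (3) would give $\beta(\mathbf B)\beta(\mathbf B')>B_mB'_m$ for every $m$, contrary to (1). Therefore odds voting outputs $u$ whenever the window supports $u$.

## IV. Convergence Rate Analysis

### A. Assumptions

**Assumption 1 (Lower bound).** $f^\star=\inf f>-\infty$. We write $\Delta=f(\mathbf x^1)-f^\star$.

**Assumption 2 (Coordinate-wise smoothness).** For some nonnegative vector $\mathbf L$ and all $\mathbf x,\mathbf y$,

$$|f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle|\le\tfrac12\sum_n L_n(y_n-x_n)^2 .$$

**Assumption 3 (Finite variance).** Given the past, the honest workers are independent, and each averages independent, identically distributed sample gradients with mean $\bar{\mathbf g}^t$. Coordinate $n$ of a sample has variance at most $\sigma_n^2+\rho^2(\bar g_n^t)^2$. The sample law may depend on the worker and on $\mathbf x^t$.

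The case $\rho=0$ is the noise model of [2], and the case $\boldsymbol\sigma=\mathbf 0$ is the normalized model of [1]. An *instance* consists of an objective and workers that satisfy these assumptions.

**Lemma 1 (Odds of a correct vote).** *Suppose $\bar g_n^t\ne0$ and $(\bar g_n^t)^2\ge\gamma\,(\sigma_n^2+\rho^2(\bar g_n^t)^2)$. Given the past, an honest worker $m$ votes against $\mathsf{sign}(\bar g_n^t)$ with probability at most $1/(1+\gamma B_m)$.*

*Proof.* The mini-batch mean has variance $v\le(\bar g_n^t)^2/(\gamma B_m)$. By Cantelli's inequality, the error probability is at most $v/(v+(\bar g_n^t)^2)$. ∎

### B. Convergence Rate of Monotone Decoders

A decoder is *monotone* if $\hat U_n^t$ is a nondecreasing function of the votes received so far on coordinate $n$. Odds voting is monotone by (3). So is streak voting, since changing a vote from $-1$ to $+1$ cannot shorten a current positive run or lengthen a current negative one.

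The *reference channel* with sign $u$ and parameter $\gamma$ produces independent votes, and worker $m$ votes $-u$ with probability

$$p_m=\frac1{1+\gamma B_m}.$$

We put $q_m=1-p_m$. Let $P_{\sf E}(R,\gamma)$ be the probability that the decoder outputs $-u$ when its last $R$ rounds of votes come from this channel, maximized over $u$ and over all earlier vote histories.

**Theorem 1 (Rate of a monotone decoder).** *Let $\gamma>0$, $\gamma\rho^2<1$ and $T\ge R$. Every monotone decoder with $P_{\sf E}=P_{\sf E}(R,\gamma)<1/2$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}^t\|_1\le\frac1{1-2P_{\sf E}}\left[2\|\boldsymbol\sigma\|_1\sqrt{\frac{\gamma}{1-\gamma\rho^2}}+\frac{2\Delta}{\delta T}+4R\delta\|\mathbf L\|_1\right].$$

*Proof.* See Appendix A.

The true cross-over probabilities vary with the iterates, which in turn depend on earlier votes. Theorem 1 replaces this feedback loop with a fixed channel.

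### C. Decoding Error Bound for Streak Voting

**Theorem 2 (Error of streak voting).** *If $\mathbf B\in\mathbb N^M$ and $R\ge1+\gamma B_{\max}$, then streak voting satisfies*

$$P_{\sf E}(R,\gamma)\le\Big(\frac{7}{\gamma B_{\sf GM}}\Big)^{M/2}+M\exp\Big(-\frac{R\,\gamma B_{\min}}{1+\gamma B_{\min}}\Big).$$

*Proof.* See Appendix B.

The first term has the form of the bound in [1, Corollary 2]. Here the server knows no cross-over probability, and any of them may exceed $1/2$.

**Corollary 1 (Geometric-mean floor).** *Let $\mathbf B\in\mathbb N^M$ with $B_{\sf GM}\ge100\rho^2$, and let*

$$T\ge R:=\Big\lceil\max\Big\{1+\frac{50B_{\max}}{B_{\sf GM}},\ \Big(1+\frac{B_{\sf GM}}{B_{\min}}\Big)\ln(10M)\Big\}\Big\rceil .$$

*Then signSGD-SV satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}^t\|_1\le\frac{40\|\boldsymbol\sigma\|_1}{\sqrt{B_{\sf GM}}}+\frac{4\Delta}{\delta T}+8R\delta\|\mathbf L\|_1 .$$

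*Proof.* Take $\gamma=50/B_{\sf GM}$. Then $\gamma\rho^2\le1/2$, and Theorem 2 gives $P_{\sf E}\le0.14+0.1<1/4$. Apply Theorem 1. ∎

The algorithm does not use $R$, and any step size $\delta\propto T^{-1/2}$ makes the last two terms $O(T^{-1/2})$. In the model of [1], the first term vanishes.

### D. Convergence of Odds Voting

**Theorem 3 (Rate of odds voting).** *Suppose $\beta$ satisfies (1) on $\mathcal F$. Let $\mathbf B\in\mathcal F$ and write $\beta=\beta(\mathbf B)$. If $\rho^2<\beta$, then odds voting with $R=\lceil\sqrt T\rceil$ and $\delta=T^{-3/4}$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}^t\|_1\le\frac{2\|\boldsymbol\sigma\|_1}{\sqrt{\beta-\rho^2}}. \tag{4}$$

*Moreover, let $\kappa=\max_{m:B_m>0}\max\{B_m/\beta,\ \beta/B_m\}$. If $8\rho^2\le\beta$ and $T\ge R\ge12(1+4\kappa)\ln(8M)$, then for every $\delta>0$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}^t\|_1\le\frac{12\|\boldsymbol\sigma\|_1}{\sqrt\beta}+\frac{4\Delta}{\delta T}+8R\delta\|\mathbf L\|_1 . \tag{5}$$

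*Proof.* See Appendix C.

## V. Fundamental Limits

### A. The Achievable Region

A *server* is any randomized procedure that chooses $T$ query points from the votes received so far and then outputs a point $\hat{\mathbf x}^T$. Fix $\boldsymbol\sigma$ with positive entries. We call $\beta:\mathcal F\to(0,\infty)$ *achievable* if one server satisfies

$$\limsup_{T\to\infty}\mathbb E\|\nabla f(\hat{\mathbf x}^T)\|_1\le\frac{\|\boldsymbol\sigma\|_1}{\sqrt{\beta(\mathbf B)}}$$

for every $\mathbf B\in\mathcal F$ and every instance with profile $\mathbf B$ and $\rho=0$.

The converse rests on two lemmas. In both, $S_n$ and $S'_n$ denote sums of $n$ independent copies of $X$ and $X'$. The first shows that Lemma 1 is tight within a factor of two at every value of the odds.

**Lemma 2 (Prescribing one channel).** *For every $B\in\mathbb N$ and $o>0$, there is a two-valued $X$ with mean $1$ and variance at most $2B/o$ such that $\mathbb P[S_B>0]=o/(1+o)$ and $\mathbb P[S_B=0]=0$.*

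*Proof.* See Appendix D.

The second matches all workers at once, using one law for each sign of the gradient. Let $K(\mathbf B)$ be the number of distinct values of $\lceil\log_2B_m\rceil$. Thus $K(\mathbf B)\le\min\{M,\ 2+\log_2(B_{\max}/B_{\min})\}$.

**Lemma 3 (Matching all channels).** *There is an absolute constant $\Gamma$ with the following property. Let $\mathbf B,\mathbf B'\in\mathbb N^M$ and $K=K(\mathbf B)$. Let $\nu,\nu'\ge\Gamma$ be powers of $\Gamma$ with $\nu\nu'\ge\Gamma^2\,\Pi(\mathbf B,\mathbf B')$. Then there are integers $n_m\ge B_m$ and $n'_m\ge B'_m$, and finitely supported $X,X'$ with mean $1$ and variances at most $136K\nu$ and $136K\nu'$, such that*

$$\mathbb P[S_{n_m}\ge0]=\mathbb P[S'_{n'_m}\le0]\quad\text{for every } m .$$

*Proof.* See Appendix E.

The following theorem is our main result.

**Theorem 4 (Achievable effective batch sizes).** *Let $\mathcal F$ be any family of profiles, and let $\beta:\mathcal F\to(0,\infty)$.*

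*(a) If $\beta$ satisfies (1), then $\beta/4$ is achievable.*

*(b) If $\beta$ is achievable, then $\beta/8$ satisfies (1). This holds even if the objective is convex and each honest worker uses exactly $B_m$ samples.*

*(c) Suppose $\beta$ is achievable on the instances in which all workers sample from the same distribution. Then, for an absolute constant $C$ and all $\mathbf B,\mathbf B'\in\mathcal F\cap\mathbb N^M$,*

$$\beta(\mathbf B)\beta(\mathbf B')\le C\,K(\mathbf B)^2\,\Pi(\mathbf B,\mathbf B').$$

*(d) Consider the normalized model $\boldsymbol\sigma=\mathbf 0$. If $\beta$ satisfies (1), then some server has $\mathbb E\|\nabla f(\hat{\mathbf x}^T)\|_1\to0$ whenever $\rho^2<\beta(\mathbf B)$. Conversely, if some server has this property, then $\beta/2$ satisfies (1).*

*Proof.* See Appendix F.

Part (d) locates the convergence threshold in the model of [1] within a factor of two. In part (c), the hard instances use fixed batch sizes that may exceed the guaranteed sizes $B_m$.

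### B. Consequences

Let $a_1,\dots,a_M$ be nonnegative, sum to one, and satisfy $a_k=a_{M+1-k}$. Define

$$\beta_{\mathbf a}(\mathbf B)=\prod_k B_{(k)}^{a_k},\qquad\text{with } 0^0=1 .$$

Examples are the geometric mean, its trimmed versions, the median for odd $M$, and $\sqrt{B_{\min}B_{\max}}$.

**Corollary 2 (Geometric-mean law).**

*(i) $\beta_{\mathbf a}/4$ is achievable on $\mathbb N^M$. If $a_1=\dots=a_J=0$, it is achievable on the family of all profiles with at most $J$ Byzantine workers. In both cases the decoder $\mathsf{sign}\big(\sum_k a_k\ln O_{(k)}\big)$ suffices, where $O_{(k)}$ are the sorted odds.*

*(ii) If $c>0$ and $\beta\ge c\,\beta_{\mathbf a}$ is achievable on $\mathbb N^M$, then $\beta\le(64/c)\,\beta_{\mathbf a}$ at every profile.*

*(iii) Some constant multiple of the power mean $(\frac1M\sum_m B_m^r)^{1/r}$ is achievable on $\mathbb N^M$ if and only if $r\le0$, where $r=0$ denotes $B_{\sf GM}$. The same holds when the workers share one distribution.*

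*Proof.* See Appendix G.

By (ii), none of these means can be improved at one profile without a loss at another, apart from constants. In particular, streak voting is Pareto optimal up to constants, and no server is best for all profiles.

**Corollary 3 (Value of side information).** *The supremum of the achievable constant functions on $\mathcal F$ lies between $\beta^\star/4$ and $8\beta^\star$, where $\beta^\star=\min_{\mathbf B,\mathbf B'\in\mathcal F}\sqrt{\Pi(\mathbf B,\mathbf B')}$. For a fixed $\mathbf B\in\mathbb N^M$:*

*(i) if the server knows $\mathbf B$, then $\beta^\star=B_{\max}$;*

*(ii) if it knows the batch sizes but not their owners, then $\beta^\star=\max_k\sqrt{B_{(k)}B_{(M+1-k)}}$;*

*(iii) if it knows $\mathbf B$ but up to $J<M/2$ workers may be Byzantine, then $\beta^\star=B_{(M-2J)}$.*

*Proof.* See Appendix G.

### C. A Strong Minority

The heterogeneous batch modes of [1] have $k$ workers of batch size $B$ and $M-k$ workers of batch size $b<B$, where $1\le k<M/2$.

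**Theorem 5 (Floor of federated voting).** *In this setting, let $B\ge128M^2b$. There is a convex instance with $\rho=0$ and one shared distribution on which signSGD-MV and signSGD-FV, started at $\mathbf 0$, satisfy*

$$\mathbb E\|\bar{\mathbf g}^t\|_1\ge\frac{\|\boldsymbol\sigma\|_1}{23\sqrt{Mb}}\quad\text{for all } t,\ \delta \text{ and } T_{\sf in}.$$

*The instance also satisfies Assumption 3 with $\boldsymbol\sigma=\mathbf 0$ and $\rho^2=32Mb$.*

*Proof.* See Appendix H.

This does not contradict [1], because the assumption made there on the learned weights fails on this instance. By Corollary 1, signSGD-SV converges on the same instance once $B$ is large enough. Table I collects the results.

**Table I. Order of the effective batch size with a strong minority, for large $B/b$**

| Server | Effective batch size | Source |
|---|---|---|
| signSGD-MV, signSGD-FV | at most $Mb$ | Theorem 5 |
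| signSGD-SV | at least $b^{1-k/M}B^{k/M}$ | Corollary 1 |
| Best server, strong workers unknown | $\sqrt{bB}$ | Corollary 3(ii) |
| Best server, strong workers known | $B$ | Corollary 3(i) |

The third row is attained with $a_1=a_M=1/2$. That rule follows the worker whose recent votes are the most one-sided.

**Remark 1 (Number of rounds).** Let $k=1$, with the strong worker unknown. For every server and every $T$, some instance has $\mathbb E\|\nabla f(\hat{\mathbf x}^T)\|_1\ge\|\boldsymbol\sigma\|_1/(12\sqrt{bT})$, as shown in Appendix F. Reaching the optimal floor therefore takes $\Omega(\sqrt{B/b})$ rounds. This matches the window length required for (5), up to a factor $O(\ln M)$.

## VI. Conclusion

We have determined what a server can gain from heterogeneous workers when it sees only their gradient signs. Condition (1) describes the achievable floors, and it makes the geometric mean the largest achievable power mean of the batch sizes. Streak voting attains that mean with one counter per worker and coordinate, while weights learned from agreement with past decisions can gain nothing from an arbitrarily strong minority.

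The results are worst-case over finite-variance noise, and we report no experiments. It remains open to find the exact dependence on $K(\mathbf B)$ for a shared distribution, the optimal number of rounds, and the achievable region under lighter tails.

## Appendix A: Proof of Theorem 1

Write $\ell=\|\mathbf L\|_1$ and $\epsilon_n=\sigma_n\sqrt{\gamma/(1-\gamma\rho^2)}$. Lemma 1 applies whenever $|\bar g_n^t|>\epsilon_n$. For the analysis, continue the algorithm through round $T+R-1$. This does not change the first $T$ iterates.

**Gradient drift.** Let $D(\mathbf z,\mathbf x)=f(\mathbf z)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle$. For $\mathbf z_\pm=(\mathbf x+\mathbf y\pm\mathbf v)/2$, Assumption 2 gives

$$\begin{aligned}\langle\nabla f(\mathbf y)-\nabla f(\mathbf x),\mathbf v\rangle&=D(\mathbf z_+,\mathbf x)-D(\mathbf z_+,\mathbf y)-D(\mathbf z_-,\mathbf x)+D(\mathbf z_-,\mathbf y)\\&\le\tfrac12\sum_nL_n\big((y_n-x_n)^2+v_n^2\big).\end{aligned}$$

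Taking consecutive iterates and $\mathbf v=\delta\,\mathsf{sign}(\bar{\mathbf g}^{t+1}-\bar{\mathbf g}^t)$ yields

$$\|\bar{\mathbf g}^{t+1}-\bar{\mathbf g}^t\|_1\le\delta\ell. \tag{6}$$

**Coupling.** Fix $t\ge R$ and a coordinate $n$. Put $s=t-R+1$ and $u=\mathsf{sign}(\bar g_n^s)$. Both $u$ and $\bar g_n^s$ are determined before round $s$.

For an honest worker $m$ and $s\le i\le t$, let $\pi_m^i$ be the conditional probability of $Y_{m,n}^i=-u$ given the past. Let $\zeta_m^i$ be a fresh uniform variable on $[0,1]$, and define

$$\xi_m^i=\begin{cases}\pi_m^i\zeta_m^i,&Y_{m,n}^i=-u,\\ \pi_m^i+(1-\pi_m^i)\zeta_m^i,&Y_{m,n}^i=u.\end{cases}$$

Given everything before round $i$, the variables $\xi_m^i$ are independent and uniform. Hence they are independent and uniform over the whole window, given everything before round $s$.

Set $\tilde Y_m^i=-u$ if $\xi_m^i\le p_m$ or if $m$ is Byzantine, and set $\tilde Y_m^i=u$ otherwise. These votes follow the reference channel. Let $\tilde U$ be the decoder's output at round $t$ when they replace the last $R$ rounds of actual votes. Then

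$$\mathbb E[\,u\tilde U\mid\text{rounds before } s\,]\ge1-2P_{\sf E}. \tag{7}$$

Let $V_n=\sum_{i=s}^{t-1}|\bar g_n^{i+1}-\bar g_n^i|$. If $|\bar g_n^s|>\epsilon_n+V_n$, then $u\bar g_n^i>\epsilon_n$ throughout the window. Lemma 1 then gives $\pi_m^i\le p_m$, so $uY_{m,n}^i\ge u\tilde Y_m^i$ for all $m$ and $i$. By monotonicity, $u\hat U_n^t\ge u\tilde U$.

If instead $|\bar g_n^s|\le\epsilon_n+V_n$, then $\bar g_n^s\hat U_n^t\ge|\bar g_n^s|-2(\epsilon_n+V_n)$. Since $|\bar g_n^t-\bar g_n^s|\le V_n$, in both cases

$$\bar g_n^t\hat U_n^t\ge|\bar g_n^s|\,u\tilde U-2\epsilon_n-3V_n .$$

Take expectations, sum over $n$, and use (6) and (7):

$$\mathbb E\langle\bar{\mathbf g}^t,\hat{\mathbf U}^t\rangle\ge(1-2P_{\sf E})\,\mathbb E\|\bar{\mathbf g}^s\|_1-2\|\boldsymbol\epsilon\|_1-3(R-1)\delta\ell. \tag{8}$$

**Descent.** Assumption 2 gives $f(\mathbf x^{t+1})\le f(\mathbf x^t)-\delta\langle\bar{\mathbf g}^t,\hat{\mathbf U}^t\rangle+\delta^2\ell/2$. Summing over $R\le t\le T+R-1$ and using (8),

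$$\frac{1-2P_{\sf E}}T\sum_{s=1}^T\mathbb E\|\bar{\mathbf g}^s\|_1\le\frac{\mathbb Ef(\mathbf x^R)-f^\star}{\delta T}+2\|\boldsymbol\epsilon\|_1+3R\delta\ell .$$

Applying Assumptions 1 and 2 to a step from $\mathbf x^1$ along $-\mathsf{sign}(\bar{\mathbf g}^1)$, and optimizing its length, gives $\|\bar{\mathbf g}^1\|_1\le\sqrt{2\Delta\ell}$. Therefore

$$f(\mathbf x^R)-f^\star\le\Delta+R\delta\sqrt{2\Delta\ell}+R^2\delta^2\ell/2\le2\Delta+R^2\delta^2\ell .$$

The theorem follows because $R\le T$. ∎

## Appendix B: Proof of Theorem 2

We count ties as errors, so by symmetry we may take $u=+1$. Let $A_m$ be the event that all $R$ votes of worker $m$ in the window are negative. Then $\mathbb P[A_m]=p_m^R\le e^{-Rq_m}$. A union bound over $m$ gives the second term of the theorem.

Outside $A_m$, the term of worker $m$ in the weighted vote is at least a variable $W_m$ that depends only on the window. We set $W_m=\ln(1+j)$ if the window ends in exactly $j\le R$ positive votes, and $W_m=-\ln(1+j)$ if it ends in exactly $j<R$ negative votes. With $p=p_m$ and $q=q_m$,

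$$\mathbb E\big[e^{-W_m/2};A_m^c\big]=\sum_{j=1}^{R-1}\frac{q^jp}{\sqrt{1+j}}+\frac{q^R}{\sqrt{1+R}}+\sum_{j=1}^{R-1}p^jq\sqrt{1+j}.$$

The first sum is at most $p\int_0^\infty e^{-px}x^{-1/2}dx=\sqrt{\pi p}$. The middle term is at most $\sqrt p/e$, because $Rp\ge1$. By Jensen's inequality for a geometric variable with mean $1/q$, the last sum is at most $p\sqrt{1+1/q}\le p\sqrt{2/q}$. The Cauchy–Schwarz inequality and $(\sqrt\pi+1/e)^2+2<7$ now give

$$\mathbb E\big[e^{-W_m/2};A_m^c\big]\le\sqrt{\frac pq}\Big[\big(\sqrt\pi+\tfrac1e\big)\sqrt q+\sqrt{2p}\Big]\le\sqrt{\frac{7}{\gamma B_m}} .$$

By Markov's inequality and independence, the probability that $\sum_mW_m\le0$ and no $A_m$ occurs is at most the product of these bounds. That product is $(7/(\gamma B_{\sf GM}))^{M/2}$. ∎

## Appendix C: Proof of Theorem 3

The decoder is monotone, and it outputs $u$ whenever (3) holds for the true profile. We use no other property. For Byzantine workers, (3) holds automatically.

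Fix $\gamma>1/\beta$ with $\gamma\rho^2<1$. In the reference channel, the law of large numbers gives $(O_m)^u\to\gamma B_m>B_m/\beta$ in probability for each honest worker. Thus $P_{\sf E}(R,\gamma)\to0$ as $R\to\infty$. With the stated $R$ and $\delta$, the last two terms in Theorem 1 vanish as $T\to\infty$. Letting $\gamma$ decrease to $1/\beta$ proves (4).

For (5), take $\gamma=4/\beta$. Then $\gamma\rho^2\le1/2$, and each honest worker has $\min\{p_m,q_m\}\ge1/(1+4\kappa)$. In particular $Rp_m\ge2$.

Suppose worker $m$ casts more than $Rq_m/2$ right votes and at most $3Rp_m/2$ wrong votes. Then

$$(O_m)^u>\frac{Rq_m/2}{2Rp_m}=\frac{B_m}{\beta}.$$

By the Chernoff bounds, these two conditions fail with probabilities at most $e^{-Rq_m/8}$ and $e^{-Rp_m/12}$. Hence $P_{\sf E}\le2Me^{-R/(12(1+4\kappa))}\le1/4$. Theorem 1 gives (5), since $4\sqrt8<12$. ∎

## Appendix D: Proof of Lemma 2

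Put $q=o/(1+o)$ and $p=1-q$. It suffices to find a two-valued $Z$ with positive mean, the required sign probabilities, and $B(\mathbb EZ)^2/\operatorname{Var}Z\ge o/2$. We then take $X=Z/\mathbb EZ$. Below, $\eta>0$ is sufficiently small.

**Case $o\le5/2$.** Let $Z=1$ with probability $\lambda=1-p^{1/B}$, and let $Z=-\eta$ otherwise. The sum of $B$ copies is negative with probability $p$ and positive otherwise. As $\eta\to0$,

$$\frac{B(\mathbb EZ)^2}{\operatorname{Var}Z}\to B(p^{-1/B}-1)\ge\ln(1+o)>\frac o2 .$$

The last inequality holds because $\ln(1+o)/o$ is decreasing and $\ln3.5>1.25$.

**Case $o>5/2$.** Let $Z=1-B-\eta$ with probability $\lambda=1-q^{1/B}$, and let $Z=1$ otherwise. The sum is positive with probability $q$ and negative otherwise. Put $v=\ln(1+1/o)<0.34$. Then $B\lambda\le v$, so the mean is positive. As $\eta\to0$,

$$\frac{B(\mathbb EZ)^2}{\operatorname{Var}Z}\to\frac{(1-B\lambda)^2}{B\lambda(1-\lambda)}\ge\frac{(1-v)^2}{v}=o\,(1-v)^2\,\frac{e^v-1}{v}\ge o\,(1-v)^2\Big(1+\frac v2\Big).$$

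The factor $(1-v)^2(1+v/2)$ is decreasing on $[0,1]$ and exceeds $1/2$ at $v=0.34$. ∎

## Appendix E: Proof of Lemma 3

Let $\Gamma\ge64$ be a power of two, to be fixed below.

**Batch sizes.** Let $n_m$ be the smallest power of $\Gamma$ that is at least $B_m$ and differs from $\nu$. Put $n'_m=\nu\nu'/n_m$. Since $n_m<\Gamma^2B_m$, the number $n'_m$ is a power of $\Gamma$ larger than $B'_m$.

Because $n_m/\nu=\nu'/n'_m$, each worker is of exactly one of two types. Either $n_m\ge\Gamma\nu$ and $n'_m\le\nu'/\Gamma$, or $n'_m\ge\Gamma\nu'$ and $n_m\le\nu/\Gamma$. Define

$$\mathcal N=\{n_m:n_m>\nu\},\qquad\mathcal N'=\{n'_m:n'_m>\nu'\}.$$

Each set has at most $K$ elements, since $n_m$ depends only on $\lceil\log_2B_m\rceil$.

**A family of laws.** For $\boldsymbol\theta\in[0,1]^{\mathcal N}$, let

$$Z=\begin{cases}\nu&\text{with probability }1/\nu,\\-4k&\text{with probability }2\theta_k\nu/k^2,\quad k\in\mathcal N,\\-1/4&\text{otherwise.}\end{cases}$$

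We have $\sum_{k\in\mathcal N}\nu/k\le2/\Gamma$, and the middle row has total probability at most $1/\nu$. Therefore

$$\mathbb EZ\ge1-\frac{16}\Gamma-\frac14\ge\frac12,\qquad\mathbb EZ^2\le34K\nu .$$

So $X=Z/\mathbb EZ$ has mean $1$ and variance at most $136K\nu$. Signs are unchanged by this scaling, so we let $S_n$ denote sums of copies of $Z$. We claim the following, for all values of the parameters not mentioned:

$$\frac n{2\nu}\le\mathbb P[S_n>0]\le\mathbb P[S_n\ge0]\le\frac n\nu\qquad\text{if } n\le\nu/\Gamma, \tag{9}$$

$$\mathbb P[S_n<0]>\frac\nu n\qquad\text{if } n\in\mathcal N\text{ and }\theta_n=1, \tag{10}$$

$$\mathbb P[S_n\le0]<\frac\nu{2n}\qquad\text{if } n\in\mathcal N\text{ and }\theta_n=0. \tag{11}$$

*Proof of (9).* A nonnegative sum requires a sample equal to $\nu$, which gives the upper bound. The sum is positive if one sample equals $\nu$ and the rest equal $-1/4$. This has probability at least $(n/\nu)(1-2/\nu)^{n-1}\ge n/(2\nu)$.

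*Proof of (10).* The sum is negative if exactly one sample equals $-4n$ and the positive parts of the others total less than $4n$. A positive part has mean $1$. By Markov's inequality and a union bound, this event has probability at least

$$n\cdot\frac{2\nu}{n^2}\Big(1-\frac{2\nu}n-\frac14\Big)>\frac\nu n .$$

*Proof of (11).* Write $n/\nu=\Gamma^j$ with $j\ge1$. The probability that some sample equals $-4k$ with $k>n$ is at most $4\nu/(\Gamma^2n)$. Replace those values by $-1/4$, obtaining $\tilde Z\ge Z$ with sums $\tilde S_n$. At most $j-1$ elements of $\mathcal N$ lie below $n$. Hence, with absolute implied constants,

$$\mathbb E\tilde Z\ge\tfrac12,\qquad\mathbb E\tilde Z^2\le34j\nu,\qquad\mathbb E\tilde Z^4\le\nu^3+512\nu\sum_{k\in\mathcal N,\,k<n}k^2+1=O\Big(\frac{\nu n^2}{\Gamma^2}\Big).$$

The fourth central moment of $\tilde S_n$ is at most $16n\,\mathbb E\tilde Z^4+3n^2(\mathbb E\tilde Z^2)^2$, and its mean is at least $n/2$. Markov's inequality and $j^2\le\Gamma^{j-1}$ give

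$$\mathbb P[\tilde S_n\le0]=O\Big(\frac{\nu}{\Gamma^2n}+\frac{j^2\nu^2}{n^2}\Big)=O\Big(\frac{\nu}{\Gamma n}\Big).$$

Thus (11) holds once $\Gamma$ is a large enough absolute constant.

**Exact matching.** Define $Z'$ in the same way from $\nu'$, $\mathcal N'$ and $\boldsymbol\theta'\in[0,1]^{\mathcal N'}$. For pairs with $nn'=\nu\nu'$, set

$$G_n=\mathbb P[S_n<0]-\mathbb P[S'_{n'}>0]\quad(n\in\mathcal N),\qquad G'_{n'}=\mathbb P[S'_{n'}\le0]-\mathbb P[S_n\ge0]\quad(n'\in\mathcal N').$$

These functions are polynomials in $(\boldsymbol\theta,\boldsymbol\theta')$. Since $\nu/n=n'/\nu'$, inequalities (9)–(11) show that $G_n<0$ on the face $\theta_n=0$ and $G_n>0$ on the face $\theta_n=1$. The same holds for $G'_{n'}$ and $\theta'_{n'}$.

The Poincaré–Miranda theorem [20] states that a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for each $i$, its $i$th component is nonpositive on the face where coordinate $i$ is $0$ and nonnegative on the face where it is $1$. At such a zero, the required equality holds for workers of both types. ∎

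## Appendix F: Proof of Theorem 4 and Remark 1

Part (a) and the first half of (d) follow from (4), by outputting a uniformly random iterate.

**Two indistinguishable instances.** Let $\phi(x)=\ln(1+e^x)$, and fix $\gamma,\gamma'>0$. Suppose worker $m$ draws scalar samples $X_m$ in the first instance and $X'_m$ in the second. These have mean $1$ and variances at most $1/\gamma$ and $1/\gamma'$. The sample losses are $X_mf(\mathbf x)$ and $X'_m\tilde f(\mathbf x)$, where

$$f(\mathbf x)=\sqrt\gamma\sum_n\sigma_n\phi(x_n),\qquad\tilde f(\mathbf x)=\sqrt{\gamma'}\sum_n\sigma_n\phi(-x_n). \tag{12}$$

Both objectives are convex, nonnegative and smooth. Since $0<\phi'<1$, Assumption 3 holds with $(\boldsymbol\sigma,\rho=0)$. It also holds with zero additive variance and $\rho^2=1/\gamma$ or $1/\gamma'$, respectively. Since $\phi'(x)+\phi'(-x)=1$,

$$\frac{\|\nabla f(\mathbf x)\|_1}{\sqrt\gamma}+\frac{\|\nabla\tilde f(\mathbf x)\|_1}{\sqrt{\gamma'}}=\|\boldsymbol\sigma\|_1\quad\text{for every }\mathbf x. \tag{13}$$

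At any query point, a worker sends the same vote on all coordinates. In the first instance the vote is $+1$ exactly when its sample sum is nonnegative. In the second it is $+1$ exactly when its sample sum is nonpositive.

Suppose these two probabilities agree for every worker. Then the output of any server has the same law in both instances, even if it knows the pair of instances in advance. Taking expectations in (13), no server can have

$$\limsup_T\mathbb E\|\nabla f(\hat{\mathbf x}^T)\|_1<\tfrac12\sqrt\gamma\,\|\boldsymbol\sigma\|_1\quad\text{and}\quad\limsup_T\mathbb E\|\nabla\tilde f(\hat{\mathbf x}^T)\|_1<\tfrac12\sqrt{\gamma'}\,\|\boldsymbol\sigma\|_1 \tag{14}$$

in the respective instances. Below we write $\beta=\beta(\mathbf B)$, $\beta'=\beta(\mathbf B')$ and $\Pi=\Pi(\mathbf B,\mathbf B')$.

**Part (b).** Whenever $4\gamma\gamma'\Pi\le1$, we can choose $o_m\in(0,\infty)$ with

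$$o_m\ge2\gamma B_m,\qquad1/o_m\ge2\gamma'B'_m .$$

Lemma 2, applied to $(B_m,o_m)$ and to $(B'_m,1/o_m)$, gives admissible $X_m$ and $X'_m$ for which the vote is $+1$ with odds $o_m$ in both instances. A Byzantine worker simply draws its vote with these odds.

If $\beta\beta'>64\Pi$, we can choose $\gamma>4/\beta$ and $\gamma'>4/\beta'$ with $4\gamma\gamma'\Pi\le1$. Achievability would then give (14), which is impossible.

**Converse in (d).** If $\beta\beta'>4\Pi$, choose $\gamma>1/\beta$ and $\gamma'>1/\beta'$ with $4\gamma\gamma'\Pi\le1$. Use the same construction, with any positive coefficients $\sigma_n$ in (12). The two instances satisfy the normalized model with $\rho^2<\beta$ and $\rho^2<\beta'$. Convergence on both would give (14).

**Part (c).** Let $K=K(\mathbf B)$, and first suppose $\beta,\beta'\ge680K\Gamma$. Let $\nu$ and $\nu'$ be the largest powers of $\Gamma$ not exceeding $\beta/(680K)$ and $\beta'/(680K)$.

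If $\nu\nu'\ge\Gamma^2\Pi$, then Lemma 3 gives matching instances with one distribution each, for $\gamma=5/\beta$ and $\gamma'=5/\beta'$. Achievability would again give (14). Hence $\nu\nu'<\Gamma^2\Pi$, and so

$$\beta\beta'\le680^2\,\Gamma^4K^2\,\Pi. \tag{15}$$

The guarantee $\beta$ also applies to the constant profile with entries $B_{\max}$, for which $K=1$. Pairing that profile with itself shows that either $\beta<680\Gamma$ or $\beta\le680\Gamma^2B_{\max}$. In both cases $\beta\le680\Gamma^2\Pi$, since $B_{\max}\le\Pi$. Likewise $\beta'\le680\Gamma^2\Pi$. Thus (15) also holds when $\beta$ or $\beta'$ is below $680K\Gamma$. ∎

**Remark 1.** Use (12) with $\gamma=\gamma'=1/(8bT)$. In the first instance, worker 1 is strong and noiseless, and worker 2 is right with odds $1/(4T)$. In the second, their roles are exchanged. All other workers vote with odds $1$. Lemma 2 supplies these laws.

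Except with probability at most $1/2$ in total, worker 1 always votes $+1$ and worker 2 always votes $-1$ in both instances. The two outputs can therefore be coupled to agree with probability at least $1/2$. By (13), one of the two expected gradient norms is at least $\sqrt\gamma\,\|\boldsymbol\sigma\|_1/4\ge\|\boldsymbol\sigma\|_1/(12\sqrt{bT})$. ∎

## Appendix G: Proof of Corollaries 2 and 3

At least $M+1-k$ workers have $B_m\ge B_{(k)}$, and at least $k$ workers have $B'_m\ge B'_{(M+1-k)}$. These two sets intersect, so

$$B_{(k)}B'_{(M+1-k)}\le\Pi(\mathbf B,\mathbf B')\quad\text{for every } k. \tag{16}$$

**Corollary 2(i).** Raising (16) to the power $a_k$ and multiplying over $k$ shows that $\beta_{\mathbf a}$ satisfies (1). It is positive on the stated families, so Theorem 4(a) applies.

The explicit decoder is monotone. If (3) holds, then the symmetry of $\mathbf a$ gives

$$u\sum_ka_k\ln O_{(k)}>\sum_{k:\,a_k>0}a_k\ln\frac{B_{(k)}}{\beta_{\mathbf a}(\mathbf B)}=0 .$$

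The decoder therefore has both properties used in Appendix C.

**Corollary 2(ii).** Put $\Lambda=\prod_mB_m$ and $B'_m=\Lambda/B_m$. Then $\beta_{\mathbf a}(\mathbf B)\beta_{\mathbf a}(\mathbf B')=\Lambda=\Pi(\mathbf B,\mathbf B')$. By Theorem 4(b),

$$\beta(\mathbf B)\le\frac{64\Lambda}{c\,\beta_{\mathbf a}(\mathbf B')}=\frac{64}{c}\,\beta_{\mathbf a}(\mathbf B).$$

**Corollary 2(iii).** For $r\le0$, the power mean is at most $B_{\sf GM}$. For $r>0$, take $\mathbf B=(\Lambda,1,\dots,1)$ and $\mathbf B'=(1,\Lambda,\dots,\Lambda)$. The product of their power means is at least $M^{-2/r}\Lambda^2$, while $\Pi=\Lambda$ and $K(\mathbf B)\le2$. Letting $\Lambda\to\infty$ contradicts Theorem 4(b) and (c).

**Corollary 3.** The first claim is Theorem 4(a) and (b) for constant functions, and (i) is immediate. For (ii), inequality (16) gives a lower bound on $\Pi$, and two oppositely ordered assignments attain it. For (iii), two profiles can together place zeros at no more than $2J$ positions. The minimum of $\Pi$ occurs when these are the positions of the $2J$ largest entries. ∎

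## Appendix H: Proof of Theorem 5

Put $\nu=8Mb$. Let $Z=\nu$ with probability $1/\nu$, and let $Z=-1/2$ otherwise. Then $\mathbb EZ\ge1/2$ and $\operatorname{Var}Z\le\nu$. Use the first instance in (12), with $X_m=Z/\mathbb EZ$ for all $m$ and $\gamma=1/(4\nu)=1/(32Mb)$. The true sign is always $+1$, and the vote law does not depend on the iterate.

Call a round *typical* if all weak workers vote $-1$ and all strong workers vote $+1$. A weak worker votes $+1$ with probability at most $b/\nu=1/(8M)$. By Lemma 1, a strong worker votes $-1$ with probability at most $1/(\gamma B)\le1/(4M)$. Since $k<M/2$, the rounds are atypical independently with probability at most $1/4$.

Let $A_t$ count the atypical rounds among the first $t$. The averages $A_t/t$ form a reverse martingale. By Doob's maximal inequality, the event

$$\mathcal E=\{A_t<t/2\text{ for all } t\ge1\}$$

has probability at least $1/2$.

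We show by induction that, on $\mathcal E$, the decision is $-1$ in every typical round. This is clear for majority voting, and hence for the initial phase of signSGD-FV. Suppose it holds through round $t$. More than half of those rounds were typical, so every weak worker has $\hat p_{m,n}<1/2$ and every strong worker has $\hat p_{m,n}>1/2$. The weak workers thus have positive weights and the strong workers have negative weights, possibly infinite. If round $t+1$ is typical, every term of the weighted vote is negative, and the decision is $-1$.

On $\mathcal E$, more than half of the first $t$ steps therefore increase every coordinate, for every $t$. Hence $x_n^t\ge0$ and $\phi'(x_n^t)\ge1/2$ at all times. It follows that

$$\mathbb E\|\bar{\mathbf g}^t\|_1\ge\frac{\sqrt\gamma\,\|\boldsymbol\sigma\|_1}{4}\ge\frac{\|\boldsymbol\sigma\|_1}{23\sqrt{Mb}} .$$

As noted after (12), the instance also satisfies the normalized model with $\rho^2=1/\gamma=32Mb$. ∎

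## References

[1] C. Park, H. V. Poor, and N. Lee, "SignSGD with federated voting," arXiv:2403.16372, 2024.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," in *Proc. ICLR*, 2019.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proc. ICML*, 2019.

[5] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," in *Proc. ICML*, 2021.

[6] R. Jin, Y. Huang, X. He, H. Dai, and T. Wu, "Stochastic-sign SGD for federated learning with theoretical guarantees," arXiv:2002.10940, 2020.

[7] W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, and L. Zhang, "Better convergence guarantees for sign-based momentum methods," arXiv:2507.12091, 2025.

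[8] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," arXiv:2605.06615, 2026.

[9] H. Paz, A. Danjou, and E. M. El Mhamdi, "Robust binary-compressed communication in distributed learning and the optimality of SignSGD," arXiv:2612.02170, 2026.

[10] C. Park and N. Lee, "SignSGD with federated defense: Harnessing adversarial attacks through gradient sign decoding," in *Proc. ICML*, 2024.

[11] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *J. Roy. Statist. Soc. C*, vol. 28, 1979.

[12] H. Li and B. Yu, "Error rate bounds and iterative weighted majority voting for crowdsourcing," arXiv:1411.4086, 2014.

[13] T. Bonald and R. Combes, "A streaming algorithm for crowdsourced data classification," arXiv:1602.07107, 2016.

[14] D. Berend and A. Kontorovich, "Consistency of weighted majority votes," arXiv:1312.0451, 2013.

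[15] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, 1958.

[16] M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: The RPROP algorithm," in *Proc. IEEE ICNN*, 1993.

[17] M. H. DeGroot, "Unbiased sequential estimation for binomial populations," *Ann. Math. Statist.*, vol. 30, 1959.

[18] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[19] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, 2000.

[20] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.
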